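# Discontinuous sweeping process with tame sets: limiting normals and lazy solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perturbed sweeping process in $\mathbb R^n$ when the retraction of the moving set is controlled by a Radon measure and its values are closed semialgebraic sets, or are definable in an o-minimal structure with a countable language. We assume no prox-regularity, no constraint qualification, no bound on the jumps and no definability in time. For a Carathéodory perturbation with linear growth, the catching-up algorithm has uniform limits, and each of them solves the process for the limiting normal cone, without convexification. Suppose next that the perturbation is locally Lipschitz in the state and that a Brownian path is added to it as a continuous force. Then, almost surely, every solution is lazy in Moreau's sense, and at Lebesgue-almost every time the set is prox-regular at the current point for the current reaction. If also the set is fixed and the perturbation is continuous, a solution can branch only on a closed null set of times. Two examples show that lazy solutions need not exist for every smooth force, and that existence fails for general closed sets.

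**Mathematics Subject Classification.** 49J52, 49J53, 34A60, 14P10.

**Keywords and phrases.** Sweeping process, measure differential inclusions, limiting normal cone, lazy solution, semialgebraic set, catching-up algorithm, differential complementarity systems.

## 1. Introduction

A particle driven by a force $-f$ and confined to a moving closed set $C(t)$, $t\in I=[T_0,T]$, is described by the sweeping process
$$-\mathrm du\in N(C(t);u(t))+f(t,u(t)),\qquad u(T_0)=u_0\in C(T_0).\tag{1.1}$$
Moreau [15] solved it for convex sets and $f=0$. He allowed the set to jump, and asked only for a positive Radon measure $\mu$ such that
$$d(y,C(t))\le d(y,C(s))+\mu(]s,t])\quad\text{for all } y \text{ and all } s\le t.\tag{1.2}$$
The mechanical principle behind (1.1) is laziness: among the velocities compatible with the constraint, the particle takes the one closest to its free velocity. For a smooth constraint this principle is equivalent to (1.1); see [1, Sect. 1], and [7] for slow solutions in economics.

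Adly, Nacry and Thibault [1] proved well-posedness in Hilbert spaces for $r$-prox-regular sets with jumps smaller than $r/2$, using the limiting normal cone $N^L$. Recupero [17] allowed jumps smaller than $r$ under the one-sided condition (1.2). Prox-regularity excludes every re-entrant corner, such as those produced by a polygonal obstacle. The treatment of nondifferentiable constraints is left as a question in [1, Sect. 10].

For irregular moving sets in $\mathbb R^n$, existence is known with the Clarke normal cone [2, 6, 19, 20]. That cone is too large to express laziness. On $\{x_2\ge-|x_1|\}$, under the force $(0,-1)$, a Clarke solution may stay balanced on the corner forever, even if the force is slightly perturbed. The limiting cone rules this out, but it is not convex, so weak convergence of velocities no longer suffices. Existence with $N^L$ was obtained by Georgiev and Ribarska [14], by Bivas and Ribarska [3], who also treat an associated projection process, and by Daniilidis and Drusvyatskiy [8]. These results require the *motion* to be definable, hence piecewise smooth with finitely many jumps. Subgradient flows are treated in [12], where the distinction between steepest and near-steepest descent corresponds to that between lazy and limiting solutions.

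We keep Moreau's hypothesis (1.2) on the motion, work in $\mathbb R^n$, and assume only that each individual set $C(t)$ is closed and tame (for instance semialgebraic). Its complexity may be unbounded in $t$. We prove the following.

- For Carathéodory $f$ with linear growth, the catching-up algorithm converges along subsequences, together with its velocities, to solutions of (1.1) with $N=N^L$ (Theorem 5.1).
- If $f$ is also locally Lipschitz in the state, then for almost every additional continuous force, in the sense of Wiener measure, all solutions are lazy. Moreover, $C(t)$ is prox-regular at $u(t)$ for the reaction at Lebesgue-almost every time (Theorem 6.2). Thus a local form of the hypothesis of [1] becomes a conclusion.
- If in addition the set is fixed and $f$ is continuous, each solution is locally unique forward in time outside a closed null set (Theorem 7.1).

The main tool is a differentiation theorem: at almost every time, near any given selection, a tame-valued moving set agrees to first order with a rigid translation (Proposition 3.2). Three ingredients are borrowed. The orthogonality of limiting normals to Whitney strata comes from [4]. The passage from convergence of norms to strong convergence of velocities comes from [5]. Generic prox-regularity in static optimization comes from [13].

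Sections 2 and 3 contain the preliminaries, and Section 4 defines solutions. The three theorems are proved in Sections 5–7. Section 8 gives the counterexamples, and Section 9 an application to complementarity systems.

## 2. Notation and preliminaries

We write $\mathbb B$ for the closed unit ball, $\lambda$ for Lebesgue measure and $\mathrm{Proj}_S(x)$ for the set of nearest points of $S$ to $x$. For $X\subset\mathbb R^d\times\mathbb R^m$, the fiber over $a$ is $X_a=\{x:(a,x)\in X\}$.

### 2.1. Normal cones

Let $S$ be locally closed and $x\in S$. The proximal cone $N^P(S;x)$ consists of the $\zeta$ such that $x\in\mathrm{Proj}_S(x+r\zeta)$ for some $r>0$. This inclusion means that $\langle\zeta,y-x\rangle\le\|y-x\|^2/2r$ for all $y\in S$. The limiting cone $N^L(S;x)$ consists of the limits of proximal normals at points tending to $x$. The Fréchet cone $N^F(S;x)$ is the polar of the contingent cone $T(S;x)$. One has $N^P\subset N^F\subset N^L$.

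Following [16], $S$ is *prox-regular at $x$ for* $\zeta\in N^L(S;x)$ if there are $\varepsilon,r>0$ such that
$$\langle\zeta',y-x'\rangle\le\tfrac1{2r}\|y-x'\|^2\tag{2.1}$$
whenever $x',y\in S\cap(x+\varepsilon\mathbb B)$ and $\zeta'\in N^L(S;x')\cap(\zeta+\varepsilon\mathbb B)$. This implies $\zeta\in N^P(S;x)$.

We use two facts from [18, Thms. 6.28 and 9.40].

**(N1)** If $v$ is in the polar of $N^L(S;x)$, then $d(x_k+h_kv,S)=o(h_k)$ whenever $S\ni x_k\to x$ and $h_k\downarrow0$.

**(N2)** Let $K\subset\mathbb R^d\times\mathbb R^n$ be locally closed, and suppose that $N^L(K;(a,x))$ contains no vector $(\eta,0)$ with $\eta\ne0$. Then there is $L$ such that $d(y,K_{b'})\le L\|b-b'\|$ for all $b,b'$ near $a$ and all $y\in K_b$ near $x$.

### 2.2. Tame sets

Fix an o-minimal expansion of the real field with a countable language. A set or map is *tame* if it is definable with real parameters. The reader may take "tame" to mean semialgebraic. We use the following facts [10, 11].

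**(T1)** Tame sets have finite decompositions into $C^1$ cells, adapted to finitely many given tame sets and functions. Tame equivalence relations have tame sets of representatives. Tame maps do not increase dimension, the dimensions of a base and of fibers of constant dimension add, and $\dim(\overline X\setminus X)<\dim X$ for $X\neq\emptyset$. The critical values of a tame $C^1$ map into $\mathbb R^d$ form a set of dimension less than $d$.

**(T2)** Let $B\subset\mathbb R^d$ be tame and open, and let $X\subset B\times\mathbb R^m$ be tame with closed fibers. After removing from $B$ a closed tame set of dimension less than $d$, the set $X$ is closed in $B\times\mathbb R^m$. Likewise, a tame function which is continuous on each fiber becomes jointly continuous [10, Ch. 6, §2].

**(T3)** Every tame set $S$ has a finite Whitney stratification into tame $C^2$ manifolds. That is, if $y_k$ in a stratum $M'$ and $p_k\neq y_k$ in a stratum $M$ both tend to $x\in M$, then

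- (a) $d(v,T_{y_k}M')\to0$ for every $v\in T_xM$;
- (b) $d\big((y_k-p_k)/\|y_k-p_k\|,T_{y_k}M'\big)\to0$.

Proximal normals are orthogonal to the stratum through their base point. Hence (a) gives
$$N^L(S;x)\perp T_xM\qquad(x\in M).\tag{2.2}$$

### 2.3. Differentiation with respect to a measure

We may suppose $\mu(\{T_0\})=0$. Let $\nu\ge\mu+\lambda$ be a finite measure on $I$ with $\nu(\{T_0\})=0$, and put $\sigma(t)=\nu(]T_0,t])$. Call $t$ *diffuse* if $\nu(\{t\})=0$.

The map $\theta(\tau)=\min\{t:\sigma(t)\ge\tau\}$ carries Lebesgue measure to $\nu$, and $\theta\circ\sigma$ is the identity. Applying Lebesgue's theorems after composition with $\theta$ gives the following, for $\nu$-almost every diffuse $t$.

**(D1)** A given map $\varphi$ of bounded variation has a derivative
$$\varphi'(t)=\lim_{s\to t}\frac{\varphi(s)-\varphi(t)}{\sigma(s)-\sigma(t)}.$$
If $\mathrm d\varphi$ has a density relative to $\nu$, then $\varphi'$ equals that density.

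**(D2)** If $t$ belongs to a given Borel set $E$ of diffuse points, then for $s$ near $t$ there are $s_-\le s\le s_+$ in $E$ with $\sigma(s_+)-\sigma(s_-)=o(|\sigma(s)-\sigma(t)|)$.

**(D3)** The $\nu$-averages of a given Bochner integrable map over intervals $]s,s']$, with $s\le t\le s'$, tend to its value at $t$ as $s,s'\to t$.

The ordinary derivative is denoted by $\dot\varphi$. For $\lambda$-almost every $t$ one has $\dot\varphi=\dot\sigma\varphi'$ and $\dot\sigma\,\frac{\mathrm d\lambda}{\mathrm d\nu}=1$.

## 3. Preparatory results

In Sections 3–7 we assume:

**(C)** The sets $C(t)\subset\mathbb R^n$, $t\in I$, are nonempty, closed and tame, and (1.2) holds.

For each $q$, the function $t\mapsto d(q,C(t))-\mu(]T_0,t])$ is bounded and nonincreasing. So $d(q,C(\cdot))$ has bounded variation. We first show that finitely many such functions can serve as coordinates.

A *chart* consists of a tame open set $U\subset\mathbb R^d$, $d\ge0$, a tame relatively closed set $K\subset U\times\mathbb R^n$ with nonempty fibers, and points $q_1,\dots,q_d\in\mathbb R^n$, such that:

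1. $(a,y)\mapsto d(y,K_a)$ is continuous;
2. $\{(a,x,\zeta):x\in K_a,\ \zeta\in N^L(K_a;x)\}$ is closed in $U\times\mathbb R^{2n}$;
3. $K$ has a finite tame $C^1$ stratification satisfying (T3)(a), and the projection of each stratum to $U$ is a submersion;
4. $a_j=d(q_j,K_a)$ for all $a\in U$ and $j\le d$.

**Lemma 3.1.** *There are countably many charts such that every nonempty closed tame subset of $\mathbb R^n$ is a fiber of one of them.*

*Proof.* The language is countable, so it suffices to treat one tame family $(K_b)_{b\in B}$ of nonempty closed sets. By (T1) we may suppose that $b\mapsto K_b$ is injective.

We argue by induction on $d=\dim B$. The case $d=0$ follows from (T3). For $d>0$, cell decomposition reduces us to $B$ open in $\mathbb R^d$, and the induction hypothesis lets us discard any tame subset of smaller dimension. By (T2) we obtain properties 1 and 2 and the relative closedness of $K$. We obtain property 3 by stratifying $K$ and discarding the closure of the set of critical values of the projections.

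Put $D_q(b)=d(q,K_b)$. Let $G$ be the set of points near which $(D_{q_1},\dots,D_{q_d})$ is a $C^1$ diffeomorphism for some $q_1,\dots,q_d$. This set is tame and open. We claim that it is dense.

Given a ball in $B$, take $m$ maximal such that some map $(D_{q_1},\dots,D_{q_m})$ is a $C^1$ submersion on a nonempty open subset of the ball. Suppose $m<d$. Complete this map to tame $C^1$ coordinates on a small box. For any $q$, the function $D_q$ is $C^1$ outside a tame set of smaller dimension. By maximality, its derivative in the last coordinate vanishes there.

Almost every line in that coordinate direction meets the exceptional set in finitely many points. By continuity, $D_q$ is therefore constant on all these lines. Since $q$ is arbitrary, so is $K_b$, which contradicts injectivity. Hence $m=d$, and $G$ is dense.

Discard $B\setminus G$, and cover $G$ by countably many balls on which one of the above maps is a diffeomorphism. Taking that map as the new parameter gives property 4 and preserves the others. ∎

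With each chart we associate the map $a(t)=(d(q_j,C(t)))_{j\le d}$, which has bounded variation, and the set
$$E_K=\{t\in I:\ a(t)\in U,\ C(t)=K_{a(t)}\}.$$
The last equality can be tested on distances to rational points, so $E_K$ is Borel. By Lemma 3.1, countably many sets $E_K$ cover $I$.

**Proposition 3.2.** *Let $u$ have bounded variation, with $u(t)\in C(t)$ for all $t$. For $\nu$-almost every diffuse $t$, the following holds with $x=u(t)$ and $v=u'(t)$. Let $s_k\le t\le s_k'$ tend to $t$, with $h_k=\sigma(s_k')-\sigma(s_k)>0$, and let $y_k\to x$.*

*(a) One has $d(y_k+h_kv,C(s_k'))=d(y_k,C(s_k))+o(h_k)$.*

*(b) If $y_k\in\mathrm{Proj}_{C(s_k')}(y_k+h_k\xi_k)$ and $\xi_k\to\xi$, then $\xi\in N^L(C(t);x)$.*

*Proof.* Fix a chart and one of its strata $M$. Let $E$ be the set of diffuse $t\in E_K$ with $(a(t),u(t))\in M$. Countably many such sets cover the diffuse points. So we may take $t\in E$ at which (D2) holds for $E$, and (D1) holds for $a$ and $u$.

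Put $\bar a=a(t)$ and $\alpha=a'(t)$. Differentiating along $E$ gives $(\alpha,v)\in T_{(\bar a,x)}M$. By (2.2), fact (N1) applies to $K$ and to both vectors $\pm(\alpha,v)$. Since $T_{(\bar a,x)}M$ projects onto $\mathbb R^d$, (2.2) also shows that (N2) applies.

For $s$ near $t$, put $\tau=\sigma(s)-\sigma(t)$ and $b(s)=\bar a+\tau\alpha$. Choose $s_\pm$ by (D2). Then $a(s_\pm)=b(s)+o(|\tau|)$, and (1.2) gives
$$K_{a(s_-)}\subset C(s)+o(|\tau|)\mathbb B,\qquad C(s)\subset K_{a(s_+)}+o(|\tau|)\mathbb B.$$
Both $C(s)$ and $K_{b(s)}$ contain points tending to $x$ as $s\to t$. Thus (N2) yields a neighborhood $V$ of $x$ such that
$$\sup_{y\in V}\big|d(y,C(s))-d(y,K_{b(s)})\big|=o(|\tau|).\tag{3.1}$$
Write $b_k=b(s_k)$ and $b_k'=b(s_k')=b_k+h_k\alpha$. At both $s_k$ and $s_k'$, the error in (3.1) is $o(h_k)$.

(a) Let $z_k\in\mathrm{Proj}_{K_{b_k}}(y_k)$, so that $z_k\to x$. By (N1), the point $(b_k,z_k)+h_k(\alpha,v)$ is within $o(h_k)$ of $K$. By (N2), it follows that $d(z_k+h_kv,K_{b_k'})=o(h_k)$. Hence
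$$d(y_k+h_kv,K_{b_k'})\le d(y_k,K_{b_k})+o(h_k).$$
The same argument with $-(\alpha,v)$ gives the reverse inequality. Now apply (3.1).

(b) Put $m_k=y_k+h_k\xi_k/2$ and take $w_k\in\mathrm{Proj}_{K_{b_k'}}(m_k)$. By (3.1),
$$\|w_k-m_k\|\le\tfrac12h_k\|\xi_k\|+o(h_k),\qquad\|w_k-y_k-h_k\xi_k\|\ge h_k\|\xi_k\|-o(h_k).$$
So $(w_k-y_k)/h_k$ is bounded. Any cluster point $e$ satisfies both $\|e\|^2\le\langle e,\xi\rangle$ and $\|e\|^2\ge2\langle e,\xi\rangle$, whence $e=0$. The proximal normals $2(m_k-w_k)/h_k$ to $K_{b_k'}$ at $w_k$ therefore tend to $\xi$. Property 2 of the chart finishes the proof. ∎

The next lemma is essentially contained in [13]. We include a short proof.

**Lemma 3.3.** *Let $S\subset\mathbb R^n$ be closed and tame. The pairs $(x,\zeta)$ with $\zeta\in N^L(S;x)$, such that $S$ is not prox-regular at $x$ for $\zeta$, form a tame set of dimension less than $n$.*

*Proof.* The condition is first-order, so the set is tame. The graph $P$ of $N^P(S;\cdot)$ lies in the union of the normal bundles of the strata, so $\dim P\le n$. The graph of $N^L(S;\cdot)$ is $\overline P$.

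Decompose $P$ into cells on which the positive tame function
$$\rho(x,\zeta)=\sup\{r\in\,]0,1]:x\in\mathrm{Proj}_S(x+r\zeta)\}$$
is continuous. Remove from $\overline P$ the closures of the cells of dimension less than $n$ and the frontiers of the other cells. The removed set has dimension less than $n$. Each remaining point has a neighborhood in $\overline P$ contained in a single cell. So $\rho$ is bounded below near that point, which gives (2.1). ∎

**Lemma 3.4.** *Let $w$ be a real Brownian motion on $I$. Let $\Psi(t,x)$ be a jointly measurable random function, independent of $w$, which is $L$-Lipschitz in $x\in\mathbb R^n$ for a deterministic constant $L>0$. Almost surely, for every $u:I\to\mathbb R^n$ of bounded variation,*
$$\lambda\{t:w(t)=\Psi(t,u(t))\}=0.$$

*Proof.* Divide $I$ into $2^m$ intervals $J$ of length $h$, and put $\delta=L(1+\sqrt n)h^{3/4}$. For $x\in h^{3/4}\mathbb Z^n\cap m\mathbb B$, set
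$$Y_{J,x}=\lambda\{t\in J:|w(t)-\Psi(t,x)|\le\delta\}.$$
Condition on $\Psi$, and write $Y_{J,x}^p$ as $p!$ times an integral over ordered times, as in Kac's moment formula. An increment of $w$ over a time $s$ has density at most $(2\pi s)^{-1/2}$. Therefore
$$\mathbb E\,Y_{J,x}^p\le p!\,(2\delta\sqrt h)^p,\qquad \mathbb P(Y_{J,x}\ge h^{9/8})\le c_ph^{p/8}.$$
There are $O(m^nh^{-n-1})$ pairs $(J,x)$. Take $p=8(n+2)$. By the Borel–Cantelli lemma, almost surely all the $Y_{J,x}$ are less than $h^{9/8}$ for large $m$.

Now let $u$ have bounded variation. The intervals on which its oscillation exceeds $h^{3/4}$ have total length at most $\mathrm{var}(u)h^{1/4}$. On any other interval, $u$ stays within $(1+\sqrt n)h^{3/4}$ of a grid point $x$, which lies in $m\mathbb B$ for large $m$. The coincidence set in that interval has measure at most $Y_{J,x}$. The total measure is thus at most $\mathrm{var}(u)h^{1/4}+(T-T_0)h^{1/8}$, which tends to $0$. ∎

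## 4. Concept of solution

We consider two hypotheses on $f:I\times\mathbb R^n\to\mathbb R^n$.

**(F1)** $f$ is measurable in $t$ and continuous in $x$, and $\|f(t,x)\|\le\beta(t)(1+\|x\|)$ with $\beta\in L^1(I)$.

**(F2)** For each $R$, the map $f(t,\cdot)$ is $L_R(t)$-Lipschitz on $R\mathbb B$, with $L_R\in L^1(I)$.

The first definition is that of [1].

**Definition 4.1.** A *solution* of (1.1) is a right continuous map $u$ of bounded variation with the following properties. It satisfies $u(T_0)=u_0$ and $u(t)\in C(t)$ for all $t$. Its differential measure has a density relative to a measure $\nu$ equivalent to $\mu+\lambda$, and
$$\zeta(t):=-\frac{\mathrm du}{\mathrm d\nu}(t)-f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\in N^L(C(t);u(t))\quad\nu\text{-a.e.}$$

This does not depend on the choice of $\nu$. It implies that $-\dot u-f(t,u)\in N^L(C(t);u)$ holds $\lambda$-almost everywhere.

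The set of admissible velocities at $x\in C(t)$ is
$$DC(t,x)=\Big\{v:\ \liminf_{h\downarrow0}h^{-1}d(x+hv,C(t+h))=0\Big\}.$$

**Definition 4.2.** A selection $u$ of $C$ with bounded variation is *lazy* if
$$\dot u(t)\in\mathrm{Proj}_{DC(t,u(t))}\big(-f(t,u(t))\big)\quad\lambda\text{-a.e.}$$

**Proposition 4.3.** *Under (C), a selection $u$ of bounded variation is lazy if and only if $-\dot u-f(t,u)\in N^F(C(t);u)$ holds $\lambda$-almost everywhere. In that case the nearest point in Definition 4.2 is unique for almost every $t$.*

*Proof.* Apply Proposition 3.2(a) with $s_k=t$. For $\lambda$-almost every $t$ and every $w$, it gives
$$d\big(u(t)+h(\dot u(t)+w),C(t+h)\big)=d(u(t)+hw,C(t))+o(h).$$
Thus $DC(t,u(t))=\dot u(t)+T(C(t);u(t))$. The origin is a nearest point of a closed cone to a vector exactly when that vector lies in the polar cone. It is then the only nearest point. ∎

## 5. Existence result

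Take $\nu=\mu+(1+\beta)\lambda$ and put $f_\nu=f\,\frac{\mathrm d\lambda}{\mathrm d\nu}$. Consider any sequence of partitions $T_0=t_0^k<\dots<t^k_{p(k)}=T$ such that
$$\max_i\nu(]t_i^k,t_{i+1}^k[)\to0.\tag{5.1}$$
Such sequences exist because $\nu$ is finite. Omitting the index $k$, put $x_0=u_0$ and choose any points
$$x_{i+1}\in\mathrm{Proj}_{C(t_{i+1})}\Big(x_i-\int_{t_i}^{t_{i+1}}f(s,x_i)\,\mathrm ds\Big).\tag{5.2}$$
Let $h_i=\nu(]t_i,t_{i+1}])$. For $t\in\,]t_i,t_{i+1}]$, define
$$\zeta_k(t)=\frac1{h_i}\Big(x_i-\int_{t_i}^{t_{i+1}}f(s,x_i)\,\mathrm ds-x_{i+1}\Big),\qquad f_k(t)=f_\nu(t,x_i).$$
The map $u_k(t)=u_0-\int_{]T_0,t]}(\zeta_k+f_k)\,\mathrm d\nu$ interpolates the points $x_i$.

**Theorem 5.1.** *Assume (C) and (F1), and let $u_0\in C(T_0)$. Then $(u_k)$ has uniformly convergent subsequences. The limit $u$ of any such subsequence is a solution of (1.1), and $\mathrm du_k/\mathrm d\nu\to\mathrm du/\mathrm d\nu$ strongly in $L^2(\nu)$ along it. Moreover,*
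$$u(t)\in\mathrm{Proj}_{C(t)}(u(t^-))\quad\text{for all }t\in\,]T_0,T],\tag{5.3}$$
$$\|\zeta(t)\|\le\frac{\mathrm d\mu}{\mathrm d\nu}(t)+\|f(t,u(t))\|\frac{\mathrm d\lambda}{\mathrm d\nu}(t)\quad\nu\text{-a.e.}\tag{5.4}$$

*Proof.* We first obtain a weak limit of the reactions and treat the jumps. Proposition 3.2(a) then makes the convergence strong, and Proposition 3.2(b) identifies the limit.

**Step 1. Compactness.** By (1.2), on $]t_i,t_{i+1}]$ we have
$$h_i\|\zeta_k\|\le\mu(]t_i,t_{i+1}])+\int_{t_i}^{t_{i+1}}\|f(s,x_i)\|\,\mathrm ds.\tag{5.5}$$
Consequently,
$$1+\|x_{i+1}\|\le(1+\|x_i\|)\Big(1+2\int_{t_i}^{t_{i+1}}\beta\Big)+\mu(]t_i,t_{i+1}]).$$
This gives $1+\|x_i\|\le R:=(1+\|u_0\|+\mu(I))\exp(2\int_I\beta)$. Hence $\|\zeta_k\|\le R$ and $\|f_k\|\le R$, $\nu$-almost everywhere.

Each $u_k$ is thus the composition of $\sigma$ with a $2R$-Lipschitz map, and the Arzelà–Ascoli theorem applies. Let $u_k\to u$ uniformly along a subsequence. Then $u$ is right continuous, and $\mathrm du$ has a bounded density, which is the weak limit of $\mathrm du_k/\mathrm d\nu$ in $L^2(\nu)$.

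For $t>T_0$, let $i=i(k)$ be the index with $t\in\,]t_i,t_{i+1}]$. By (5.1), $x_i\to u(t^-)$. Since $f_\nu$ vanishes at the atoms of $\nu$, dominated convergence gives $f_k\to f_\nu(\cdot,u)$ in $L^2(\nu)$. Therefore $\zeta_k\to\zeta$ weakly.

**Step 2. Jumps and viability.** If $t$ is an atom, (5.1) forces $t=t_{i+1}$ for large $k$. Passing to the limit in (5.2) gives (5.3), and
$$\zeta_k(t)\to\zeta(t)=\frac{u(t^-)-u(t)}{\nu(\{t\})}\in N^P(C(t);u(t)).$$
If $t$ is diffuse, then $h_i\to0$ and $d(x_i,C(t))\le h_i$. So $u(t^-)=u(t)\in C(t)$.

**Step 3. Strong convergence.** Apply (D3) to $s\mapsto f_\nu(s,\cdot)$, with values in the separable Banach space of continuous maps on $R\mathbb B$. For almost every diffuse $t$,
$$\frac1{h_i}\int_{t_i}^{t_{i+1}}f(s,x_i)\,\mathrm ds\to f_\nu(t,u(t)).$$
Since $x_i\in C(t_i)$, Proposition 3.2(a) gives $d(x_i+h_iu'(t),C(t_{i+1}))=o(h_i)$. By (5.2),
$$h_i\|\zeta_k(t)\|\le\Big\|h_iu'(t)+\int_{t_i}^{t_{i+1}}f(s,x_i)\,\mathrm ds\Big\|+o(h_i).$$
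Thus $\limsup_k\|\zeta_k(t)\|\le\|\zeta(t)\|$. By Step 2, this also holds at the atoms. Fatou's lemma and the uniform bound give
$$\limsup_k\|\zeta_k\|_{L^2(\nu)}\le\|\zeta\|_{L^2(\nu)}.$$
Together with weak convergence, this yields $\zeta_k\to\zeta$ strongly. The velocities therefore converge strongly too.

**Step 4. The inclusion.** Along a further subsequence, $\zeta_k(t)\to\zeta(t)$ for $\nu$-almost every $t$. By (5.2),
$$x_{i+1}\in\mathrm{Proj}_{C(t_{i+1})}(x_{i+1}+h_i\zeta_k(t)).$$
At diffuse points $x_{i+1}\to u(t)$, so Proposition 3.2(b) gives $\zeta(t)\in N^L(C(t);u(t))$ at almost all of them. The atoms were treated in Step 2.

Finally, divide (5.5) by $h_i$ and pass to the limit, directly at atoms and by (D3) elsewhere. This gives (5.4). ∎

## 6. Lazy solutions for almost every force

Let $W$ be a standard $n$-dimensional Brownian motion on $I$, multiplied by any constant $\kappa>0$. We replace $f$ by
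$$F(t,x)=f(t,x)+W(t).$$
The term $W(t)$ is a continuous force, not a white noise. Each path gives a deterministic problem to which Theorem 5.1 applies. For a selection $u$ of bounded variation, write
$$\xi_u(t)=-\dot u(t)-F(t,u(t)).$$

**Proposition 6.1.** *Assume (C), (F1) and (F2). Fix a chart and a tame set $\mathcal B\subset K\times\mathbb R^n$ with $\dim\mathcal B_a<n$ for all $a\in U$. Almost surely, every selection $u$ of $C$ with bounded variation satisfies*
$$(a(t),u(t),\xi_u(t))\notin\mathcal B\quad\text{for }\lambda\text{-a.e. }t\in E_K.$$

*Proof.* **Step 1. A thin set of forces.** Decompose $K$ into $C^1$ cells $M$, with the coordinates $a$ taken first, so that $\dim\mathcal B_{(a,x)}$ has a constant value $e$ on each cell. The nonempty fibers $M_a$ have a common dimension $m$. The kernel of the projection $T_{(a,x)}M\to\mathbb R^d$ also has dimension $m$. If the fibers of $\mathcal B$ over $M$ are nonempty, then
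$$m+e\le\dim\mathcal B_a<n.$$
For $(a,x)\in M$ and $\alpha\in\mathbb R^d$, put
$$\Gamma_{(a,\alpha,x)}=\{-v-\xi:\ (\alpha,v)\in T_{(a,x)}M,\ \xi\in\mathcal B_{(a,x)}\}.$$
This defines a tame family $\Gamma$ of subsets of $\mathbb R^n$, all of dimension less than $n$.

Let $u$ be a selection of bounded variation. For almost every $t\in E_K$, the vector $(\dot a(t),\dot u(t))$ is tangent to the cell containing $(a(t),u(t))$, by the Lebesgue density theorem. At such a time, $(a(t),u(t),\xi_u(t))\in\mathcal B$ implies
$$f(t,u(t))+W(t)\in\Gamma_{(a(t),\dot a(t),u(t))}.\tag{6.1}$$

**Step 2. Avoidance.** Decompose $\Gamma$ into $C^1$ cells, with the parameters $p=(a,\alpha,x)$ taken first. The fibers have dimension less than $n$. So on each cell, some fiber coordinate $z_j$ is a $C^1$ function of $(p,z_1,\dots,z_{j-1})$. By localization and Lipschitz extension, $\Gamma$ is covered by countably many sets
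$$\{(p,z):z_j=\psi(p,z_1,\dots,z_{j-1})\},$$
with $\psi$ globally Lipschitz.

Fix one of them, and positive integers $R$ and $N$. Let $\tilde f(t,x)$ be $f$ evaluated at $t$ and at the projection of $x$ on $R\mathbb B$. If $L_R(t)\le N$ and $\dot a(t)$ exists, define
$$\Psi(t,x)=\psi\Big(a(t),\dot a(t),x,\big(\tilde f_l(t,x)+W_l(t)\big)_{l<j}\Big)-\tilde f_j(t,x).$$
Otherwise put $\Psi(t,x)=0$. This function is independent of $W_j$, and is Lipschitz in $x$ with a deterministic constant.

By Lemma 3.4, almost surely, for every $u$ of bounded variation, the equality $W_j(t)=\Psi(t,u(t))$ holds only on a null set. Intersect these events over the countably many choices of $\psi$, $R$ and $N$. On the resulting event, (6.1) holds only on a null set, for every $u$. ∎

**Theorem 6.2.** *Assume (C), (F1) and (F2). For almost every path $W$, the following statements hold for the perturbation $F=f+W$, simultaneously for all initial points.*

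*(a) For every solution $u$ and $\lambda$-almost every $t$, the set $C(t)$ is prox-regular at $u(t)$ for $\xi_u(t)$. In particular,*
$$-\dot u(t)\in N^P(C(t);u(t))+F(t,u(t)).$$

*(b) Every solution is lazy. Hence a lazy solution satisfying (5.3) exists, and every uniform limit of the scheme (5.1)–(5.2) is such a solution.*

*(c) If $\mu$ is absolutely continuous, the solutions are exactly the lazy absolutely continuous selections of $C$ with the given initial point.*

*Proof.* In each chart, let $\mathcal B$ be the set of $(a,x,\xi)$ such that $\xi\in N^L(K_a;x)$ and $K_a$ is not prox-regular at $x$ for $\xi$. This set is tame, and $\dim\mathcal B_a<n$ by Lemma 3.3. Applying Proposition 6.1 to the countably many charts proves (a).

Since $N^P\subset N^F\subset N^L$, statements (b) and (c) follow from Proposition 4.3 and Theorem 5.1. ∎

If $\mu$ has no singular continuous part, laziness and (5.3) account for the whole motion. Otherwise, on the singular continuous part, only the limiting inclusion of Theorem 5.1 is asserted.

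## 7. Local uniqueness

Global uniqueness cannot be expected, even generically. Take the union of the three planar rays with directions $(0,1)$ and $(\pm1,-1)$, and any force close to $(0,-1)$. A particle sliding down the first ray may continue lazily along either of the others. For a fixed set, however, such choices are confined to a negligible set of times.

**Theorem 7.1.** *Let $C(t)\equiv Z$ be nonempty, closed and tame, with $\mu=0$. Let $f$ be continuous and satisfy (F1) and (F2). For almost every $W$, each solution $u$ for the perturbation $F=f+W$ has an open set $\mathcal O\subset I$ of full measure with the following property. On each component of $\mathcal O$, the map $u$ is $C^1$, and any solution which meets $u$ at a time of that component coincides with $u$ until the end of the component.*

The proof uses the standard mechanism of attraction to an active manifold; compare [9].

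*Proof.* Fix a stratification of $Z$ as in (T3), and let $G$ be the graph of $N^L(Z;\cdot)$. By (2.2), $G$ lies in the union of the normal bundles $NM$ of the strata.

Let $\mathcal B$ consist of the pairs in $G$ at which prox-regularity fails, and of those which are not interior to $G\cap NM$ in the corresponding bundle $NM$. The latter form a tame set with empty interior in each $n$-dimensional manifold $NM$. With Lemma 3.3, this gives $\dim\mathcal B<n$. Also, $(G\setminus\mathcal B)\cap NM$ is open in $NM$.

Let $\pi_p$ be the orthogonal projection onto the normal space of the stratum through $p$. For any solution $w$ and almost every time, $\dot w$ is tangent to the current stratum and $\xi_w$ is normal to it. Therefore
$$\xi_w=-\pi_wF(\cdot,w),\qquad\dot w=-(\mathrm{Id}-\pi_w)F(\cdot,w).\tag{7.1}$$
Call $t$ *regular* if $(x,\xi)\in G\setminus\mathcal B$, where $x=u(t)$ and $\xi=-\pi_xF(t,x)$. Apply Proposition 6.1 to the chart with $d=0$ and fiber $Z$. Almost surely, almost every time is regular for every solution $u$.

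Fix a regular $t<T$, and let $M$ be the stratum through $x$. Choose $\varepsilon,r$ so that (2.1) holds at $(x,\xi)$, and so that every $(p,\xi')\in NM$ with $\|p-x\|\le\varepsilon$ and $\|\xi'-\xi\|\le\varepsilon$ belongs to $G$.

Let $w$ be a solution with $w(t)=x$. For $s\ge t$ near $t$, let $p$ be the nearest point of $M$ to $w(s)$, and put $\rho=\|w(s)-p\|$. Where $\rho>0$, put $e=(w(s)-p)/\rho$, which is normal to $M$ at $p$.

The vector $\xi'=-\pi_pF(s,w(s))$ tends to $\xi$ as $s\to t$. So $\xi'+\varepsilon e/2\in N^L(Z;p)$ for $s$ near $t$, and (2.1) gives
$$\langle\xi',e\rangle\le-\frac\varepsilon2+\frac\rho{2r}.$$
By (7.1), $\xi_w$ is bounded and normal to the stratum through $w(s)$. Hence (T3)(b) gives $\langle\xi_w,e\rangle\to0$ as $s\to t$. Almost everywhere near $t$ on the set $\{\rho>0\}$, we thus have
$$\dot\rho=\langle\dot w,e\rangle=\langle\xi',e\rangle-\langle\xi_w,e\rangle\le-\varepsilon/4.$$
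Since $\rho(t)=0$, the solution $w$ stays in $M$ on some interval $[t,t+\delta]$. The same is true of $u$.

On $M$, the map $p\mapsto\pi_p$ is locally Lipschitz. So (7.1), (F2) and Gronwall's lemma give $w=u$ on a right neighborhood of $t$. There $u$ is $C^1$, and after shrinking the neighborhood all its times are regular.

Let $\mathcal O$ be the interior of the set of regular times. Every regular time outside $\mathcal O\cup\{T\}$ is the left endpoint of a component of $\mathcal O$, so there are only countably many. Thus $\mathcal O$ has full measure.

The coincidence $w=u$ extends to the end of a component by continuation. The $C^1$ property holds on the whole component as well. Indeed, $u$ cannot leave its stratum $M$ at a regular time, and it can only reach another stratum of smaller dimension. To exclude the finitely many such arrival times in each component, we remove them from $\mathcal O$. The resulting set is open, has full measure, and has all the stated properties. ∎

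## 8. Two counterexamples

The first example shows that $N^L$ cannot be replaced by $N^F$ in Theorem 5.1, and that Theorem 6.2 does not hold for every force. Its logic is that of Benardete's paradox: the particle must leave the origin, but there is no first occasion on which it can do so.

**Proposition 8.1.** *There are a union $Z\subset\mathbb R^3$ of two convex polyhedral cones and a $C^\infty$ map $b:[0,1]\to\mathbb R^3$ such that, for $C(t)\equiv Z$ and $f=-b$, no lazy absolutely continuous selection starts from $0$.*

*Proof.* Let
$$Z=\{(x,0,z):0\le z\le x\}\cup\{(x,y,x):0\le y\le x\},$$
and let $\Delta=\{(x,0,0):x\ge0\}$. Laziness means that $\dot u\in\mathrm{Proj}_{T(Z;u)}(b)$ almost everywhere, so $\|\dot u\|\le\|b\|$. We compute these projections for two directions.

*Direction $(0,1,0)$.* The projection is
$$0\ \text{ if } z<x,\qquad(0,1,0)\ \text{ if } y<x=z,\qquad\tfrac13(1,1,1)\ \text{ if } x=y=z.$$
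So $x-z$ is conserved and $x-y$ is nonincreasing. A pulse in this direction with integral $\varepsilon$ fixes each point of $\Delta\setminus\{0\}$, and takes $0$ to $\frac\varepsilon3(1,1,1)$.

*Direction $(0,-1,-1)$.* The projection is
$$(-\tfrac12,-1,-\tfrac12)\ \text{ if } y>0,\qquad(0,0,-1)\ \text{ if } y=0<z,\qquad0\ \text{ on }\Delta.$$
So $x-y/2$ is conserved, and $y+z$ decreases at rate at least $1$ until $\Delta$ is reached.

Put $\varepsilon_k=10^{-k^2}$. On $[2^{-k},2^{1-k}]$, $k\ge1$, let $b$ consist of a pulse in the first direction with integral $\varepsilon_k$, followed by a pulse in the second direction with integral $4\varepsilon_k$. With rescaled copies of one bump function, $b$ is $C^\infty$ on $[0,1]$.

Suppose that $u$ is lazy and $u(0)=0$. At the start of the second pulse of cycle $k$, we have $\|u\|\le2\varepsilon_k$, and so $y+z<4\varepsilon_k$. Every cycle therefore ends on $\Delta$, and hence also starts on $\Delta$.

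A cycle starting at $0$ ends at $(\varepsilon_k/6,0,0)$. A cycle starting elsewhere on $\Delta$ leaves the particle at rest. So no cycle ends at $0$, and consequently none starts there. It follows that $u(2^{-k})=u(1)\ne0$ for all $k$, which contradicts $u(0)=0$. ∎

The second example shows that tameness cannot be dropped from Theorems 5.1 and 6.2.

**Proposition 8.2.** *There are $\eta>0$ and a family of planar Lipschitz graphs $C(t)$, Lipschitz in $t$ for the Hausdorff distance and each smooth except at one point, with the following property. For no measurable force $f(t)$ with $\|f\|\le\eta$ is there an absolutely continuous solution of (1.1) with $u(0)=0$.*

*Proof.* Take a smooth $\chi$, compactly supported in $]1/2,2[$, with $\sum_{j\in\mathbb Z}\chi(2^jr)^2=1$ for $r>0$. For $r\ge0$, put
$$\varphi(t,r)=\sum_{j\in\mathbb Z}2^{-j}\chi(2^jr)\sin\big(2^j(t+r)\big).$$
At most two terms are nonzero at each $r$. The function $\varphi$ is $L$-Lipschitz for some $L$, and $\varphi(t,0)=0$.

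For $r>0$, the mean of $\varphi_t\varphi_r$ in $t$ is $1/2$. The difference $\varphi_t\varphi_r-1/2$ is a sum of boundedly many terms $A(2^jr)\cos(m2^j(t+r)+c)$, where $m\in\{1,2,3,4\}$ and $A$ ranges over finitely many smooth functions supported in $]1/2,2[$. Termwise integration in $t$ gives a function $\Phi$ with
$$\Phi_t=\varphi_t\varphi_r-\tfrac12,\qquad\Phi=O(r),\qquad\Phi_r=O(1).$$
For small $\varepsilon>0$, take $\eta=\varepsilon^3/2$ and
$$C(t)=\{(\varepsilon^3t+s,\ \varepsilon\varphi(t,|s|)):s\in\mathbb R\}.$$
Let $s(t)$ be the parameter of a solution starting at $0$, and put $r=|s|$. Where $r>0$, the vector $\dot u+f$ is orthogonal to the curve. This gives
$$\dot r=-\varepsilon^2\varphi_t\varphi_r+O(\varepsilon^3).$$
The function $V=r+\varepsilon^2\Phi(t,r)$ satisfies $V\ge r/2$, and $\dot V=-\varepsilon^2/2+O(\varepsilon^3)<0$ where $r>0$. Since $V(0)=0$, we get $r\equiv0$.

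The reaction is then $\zeta=-(\varepsilon^3,0)-f$, so $\zeta\neq0$ and $|\zeta_1|\ge|\zeta_2|$. But every limiting normal to the graph of an $\varepsilon L$-Lipschitz function satisfies $|\zeta_1|\le\varepsilon L|\zeta_2|$. This is a contradiction when $\varepsilon L<1$. ∎

Since $\sup_I\|W\|\le\eta$ has positive probability, a Brownian force does not restore existence here.

## 9. Application to nonlinear differential complementarity systems

Consider
$$C(t)=\{x\in\mathbb R^n:g_1(t,x)\le0,\dots,g_m(t,x)\le0\},$$
where each $g_j(t,\cdot)$ is tame and locally Lipschitz. Maxima, minima and absolute values of polynomials are allowed. Write $\partial_Lg_j$ for the limiting subdifferential in $x$.

**Corollary 9.1.** *Assume (F1), and assume that the sets $C(t)$ are nonempty and satisfy (1.2). Suppose that, for all $t$ and all $x\in C(t)$, the conditions*
$$z_j\ge0,\qquad z_jg_j(t,x)=0,\qquad0\in\sum_jz_j\partial_Lg_j(t,x)$$
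*force $z=0$. Then, for each $u_0\in C(T_0)$, there is a solution $u$ of (1.1) satisfying (5.3) such that, for $\nu$-almost every $t$, some $z(t)\in\mathbb R^m$ satisfies*
$$-\frac{\mathrm du}{\mathrm d\nu}(t)\in f(t,u(t))\frac{\mathrm d\lambda}{\mathrm d\nu}(t)+\sum_{j=1}^mz_j(t)\,\partial_Lg_j(t,u(t)),$$
$$0\le z(t)\perp g(t,u(t))\le0.$$

*Proof.* Under the stated qualification, every element of $N^L(C(t);x)$ belongs to $\sum_jz_j\partial_Lg_j(t,x)$ for some nonnegative complementary $z$. This follows from the chain and sum rules [18, Thm. 10.49 and Cor. 10.9]. Now apply Theorem 5.1. ∎

Compared with the existence part of [1, Thm. 9.3], the constraints need not be differentiable, and there is no rank condition, no uniformity in the qualification and no bound on the jumps. Tameness is the price paid.

For a constraint $\min(g',g'')\le0$ with smooth $g'$ and $g''$, the limiting subdifferential is contained in $\{\nabla g',\nabla g''\}$. The reaction is therefore exerted by one face at a time, and the spurious equilibrium described in the introduction is excluded. Theorems 5.1 and 6.2 themselves require no qualification.

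## 10. Concluding remarks

In finite dimension, tameness of the individual sets can replace prox-regularity in the existence theory of the discontinuous sweeping process, without enlarging the normal cone. The smaller Fréchet cone, which expresses laziness, can fail even for polyhedral sets and smooth forces. For locally Lipschitz perturbations, it is recovered at Lebesgue-almost every time for almost every added Brownian force.

We have not treated set-valued perturbations, laziness along the singular continuous part of the motion, or local uniqueness for sets that change shape. It would also be interesting to know whether a finite-dimensional family of forces can replace Wiener measure in Theorem 6.2.
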